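# Re-entrant Exactness of Linear Programming Relaxation for Random Hitting Set Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming (LP) relaxation of the minimum hitting set is studied on $\alpha$-uniform Erdős–Rényi hypergraphs with $N$ vertices and average degree $c$. We call it exact if its optimum differs from the integer optimum by $o(N)$. Takabe and Hukushima predicted that it is exact up to $c^*=\mathrm e/(\alpha-1)$ and fails above this degree. For every $\alpha\ge3$, we prove that a gap opens at $c^*$, and we determine the LP optimum just above $c^*$ to third order. For large $\alpha$, however, the gap closes again. Fix $j\ge2$ and set $c_j=(\mathrm e\,(j-1)!/\alpha)^{1/j}$. For each fixed $\lambda<1$ and all large $\alpha$, the relaxation is exact throughout $(\alpha^{-1}\log^2\alpha)^{1/(j-1)}\le c\le\lambda c_j$. For each fixed $\lambda>1$ sufficiently close to 1 and all large $\alpha$, it fails at $c=\lambda c_j$. The number of transitions between exactness and failure is therefore unbounded as $\alpha$ grows.

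## I. Introduction

A convex relaxation replaces a hard discrete problem by a tractable one, and it is natural to ask when this replacement costs nothing on typical instances. The standard example is the minimum vertex cover on Erdős–Rényi graphs. At average degree $\mathrm e$, leaf removal begins to leave an extensive core [2], the replica-symmetric (RS) solution loses stability [3], and the LP relaxation is observed to lose its accuracy [4].

Takabe and Hukushima [1] explained this coincidence with a three-state model based on half-integrality. They then considered the minimum hitting set (min-HS), which is the vertex cover problem on $\alpha$-uniform hypergraphs. Here the leaf-removal and RS thresholds lie at $c^*=\mathrm e/(\alpha-1)$ [5,6]. From a replica calculation and simulations at $\alpha=3$, they predicted that the LP relaxation fails above $c^*$. Half-integrality is lost for $\alpha\ge3$, so their model does not describe the LP itself, and they asked for one that does.

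Related statistical-mechanical work treats regular hypergraphs [7] and graphs with general degree distributions [8]. On the rigorous side, Gamarnik [9] proved that sparse random linear programs have limiting values, without computing them. Correlation decay gives optimal values and LP tightness for weighted problems at low density [10,11]. Arpino, Dmitriev, and Grometto [12] determined integrality gaps of random hitting sets up to constant factors when the edge size grows polynomially with $N$. These results do not decide exactness above $c^*$.

In this paper we show that the prediction of Ref. [1] correctly locates the first transition for every $\alpha\ge3$. For large $\alpha$, this transition is only the first of a cascade. The relaxation recovers, stays exact until $c\sim\sqrt{\mathrm e/\alpha}$, fails, recovers again, and so on.

The mechanism is as follows. Well above $c_{j-1}$ and below $c_j$, vertices of degree $j$ are plentiful enough to cover the remaining edges without waste. Vertices of higher degree are rare enough to be optimized locally. At $c_j$, the problem of packing the vertices of degree $j+1$ reaches its own leaf-removal threshold, and a gap opens.

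Section II defines the problem and states the results. Section III gives an exact cavity description of the LP and a lower bound for the integer programming (IP) problem. Section IV analyzes three ranges of $c$, and Sec. V discusses the consequences. The Appendix proves a rounding lemma. No step relies on the replica method or on simulation.

## II. Min-HS, LP relaxation, and their randomization

### A. Definitions

For a hypergraph, let

$$\tau=\min\Big\{\sum_i x_i:\ \sum_{i\in e}x_i\ge1\text{ for every edge }e,\ x_i\in\{0,1\}\Big\}.$$

Let $\tau^*$ be the same minimum over $x_i\in[0,1]$. By duality, $\tau^*$ is also the largest size of a fractional matching.

We sometimes use the language of set cover. An edge is then an *element* with $\alpha$ *slots*, and a vertex of degree $m$ is an *$m$-set* of elements. In a *penalized* instance, each set costs 1 and an element $e$ may be left uncovered at cost $\omega_e\in[0,1]$. The original problem has $\omega_e=1$.

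### B. LP relaxation on trees

If the incidence graph is a tree, the constraint matrix is totally unimodular and the LP and IP values agree. Root the tree. Let $Y_e$ be the saving in the subtree of $e$ when $e$ is covered for free. Dynamic programming gives

$$Y_e=\min\Big\{\omega_e,\ \min_{S\text{ child of }e}\Big(1-\sum_{f\text{ child of }S}Y_f\Big)^+\Big\}.\tag{1}$$

Inserting a root element $e$ raises the optimum by $Y_e$. Inserting a root set $S$ lowers it by $(\sum_{e\in S}Y_e-1)^+$.

**Lemma 1.** *Insert an element or a set into a penalized instance. Suppose that a ball around it, with elements on its boundary, is a tree. If the increment computed from (1) is the same for all boundary values $Y_e\in[0,\omega_e]$, then the LP and IP optima both change by this increment.*

*Proof.* The IP optimum is a minimum, over choices outside the ball, of an outside cost plus a tree optimum with boundary penalties $0$ or $\omega_e$. The LP optimum equals

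$$\max_{0\le y_e\le\omega_e}\Big[\sum_e y_e-\sum_S\Big(\sum_{e\in S}y_e-1\Big)^+\Big].$$

This is a maximum, over the boundary values of $y$, of an outside term plus a tree optimum with boundary penalties $y_e$. In both expressions, the insertion shifts every tree optimum by the same amount. ∎

### C. Randomized min-HS and main results

Take $\lfloor cN/\alpha\rfloor$ edges, each consisting of $\alpha$ independent uniform vertices. One edge changes $\tau$ and $\tau^*$ by at most 1. Both are therefore concentrated within $o(N)$, and our statements apply equally to the binomial ensemble of Ref. [1]. The limit $N\to\infty$ is always taken first. Set

$$x^{\rm LP}_\alpha(c)=\lim_N \mathbb E\tau^*/N,\qquad x^{\rm IP}_\alpha(c)=\liminf_N \mathbb E\tau/N.$$

The first limit exists by Proposition 2 below. The relaxation is *exact* at $c$ if $\mathbb E(\tau-\tau^*)=o(N)$, and it *fails* if $x^{\rm IP}_\alpha(c)>x^{\rm LP}_\alpha(c)$.

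With $W$ the Lambert function, write

$$k=\alpha-1,\quad \kappa=\alpha-2,\quad w=W(kc),\quad \varepsilon=w-1,\quad F=\mathrm e^{-w/k}.$$

Then $F=\mathrm e^{-cF^k}$ and $kcF^k=w$, and $\varepsilon$ has the sign of $c-c^*$. The RS value with integer fields [1,5] is $x^{\rm RS}_\alpha(c)=1-F(1+w/\alpha)$.

**Theorem 1.** *Fix $\alpha\ge3$.*

*(a) The relaxation is exact for $c\le c^*$.*

*(b) As $c\downarrow c^*$,*

$$x^{\rm LP}_\alpha=x^{\rm RS}_\alpha+\frac29F\Big(1-\frac1{\kappa^2}\Big)\varepsilon^3+o(\varepsilon^3),\qquad x^{\rm IP}_\alpha\ge x^{\rm RS}_\alpha+\frac29F\varepsilon^3-O(\varepsilon^4).$$

*In particular, the relaxation fails on a nonempty open interval with left endpoint $c^*$.*

**Theorem 2.** *Fix $j\ge2$, and let $c_j=(\mathrm e\,(j-1)!/\alpha)^{1/j}$.*

*(a) For each $\lambda\in(0,1)$ and all sufficiently large $\alpha$, the relaxation is exact whenever*

$$(\alpha^{-1}\log^2\alpha)^{1/(j-1)}\le c\le\lambda c_j.$$

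*(b) There is $\lambda_j>1$ such that, for each $\lambda\in(1,\lambda_j)$ and all sufficiently large $\alpha$, the relaxation fails at $c=\lambda c_j$.*

For any $J$ and all large $\alpha$, it follows that the relaxation alternates between exactness and failure at least $2J-1$ times as $c$ increases. In Theorem 2(a), the limiting gap is exactly zero at each such $\alpha$.

We use the following classical fact about the Karp–Sipser iteration [2], after the substitution $y=x^\ell$.

**(K)** If $0\le\ell\gamma\le\mathrm e$, every orbit of $x\mapsto\exp(-\gamma x^\ell)$ on $[0,1]$ converges to the unique fixed point.

Theorem 1(a) is the known leaf-removal regime, and we include the short argument. Insert the edges one at a time. Recursion (1) is antitone, so the extreme boundary conditions are all 0 and all 1. Under either condition, the probability that a set passes on the value 1 evolves by $x\mapsto\exp(-c'x^k)$, where $c'\le c$ is the current degree. Fact (K) and Lemma 1 show that the LP and IP increments agree in all but $o(N)$ steps.

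## III. Cavity model without half-integrality

### A. Convolution notation

For functions of bounded variation on $(0,1)$, define

$$(f\star g)(s)=\int_{[0,s]}f(s-x)\,dg(x),$$

where $dg$ includes an atom $g(0+)$ at 0. Up to null sets, this product is commutative and associative, with unit 1. On distribution functions it represents the addition of independent variables. We have

$$\int_0^1f\star g=\int_0^1f(s)g(1-s)\,ds,\qquad \|f\star g\|_p\le\|f\|_p\|dg\|_{\rm TV}\quad(p=1,\infty).\tag{2}$$

Since $s^{\star n}=s^n/n!$, we also have

$$\int_0^1\big(\gamma+\beta(s-\tfrac12)\big)^{\star3}ds=\gamma^3-\frac{\gamma\beta^2}4+\frac{\beta^3}{24}.\tag{3}$$

For functions of $(s,t)\in(0,1)^2$, brackets $\langle\cdot\rangle$ denote the integral. The operators $R_s$ and $R_t$ substitute $1-s$ for $s$ and $1-t$ for $t$, and $R=R_sR_t$. Unless indicated otherwise, the functions $a,u$ below are convolved in $s$, and $b,v$ in $t$. Identities between functions hold almost everywhere.

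### B. Convex messages

Give the vertices independent costs distributed as $C\in[0,1]$, and the edges independent demands distributed as $D\in[0,1]$. The weighted LP minimizes $\sum_iC_ix_i$ subject to $\sum_{i\in e}x_i\ge D_e$ and $x\ge0$.

**Proposition 2.** *For any $\alpha\ge2$, $c>0$, and laws of $C,D$, there are $a,b:(0,1)^2\to[0,1]$, with $a$ nondecreasing in $s$ and nonincreasing in $t$, and $b$ nonincreasing in both, such that*

$$b(s,t)=\mathbb E\,a^{\star k}(D-s,t),\qquad a(s,t)=\mathbb E\,[\exp_\star(-cb)](s,C-t),\tag{4}$$

*and the expected LP optimum divided by $N$ converges to*

$$L=\mathbb EC-\langle a\rangle-\frac{ck}{\alpha}\langle ab\rangle.\tag{5}$$

*Functions in (4) vanish at negative arguments.*

The proof combines convex min-sum messages, as in Ref. [13], with the projection argument of Aldous [14] and Gamarnik [9].

*Proof.* First suppose that $C$ and $D$ are atomless. On the Galton–Watson tree that is the local limit of the hypergraph, consider

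$$\phi_{e\to i}(x)=\max_{y\in[0,1]}\Big[(D_e-x)y-\sum_{l\in e\setminus i}\psi_{l\to e}(y)\Big],$$

$$\psi_{i\to e}(y)=\max_{x\in[0,1]}\Big[(y-C_i)x-\sum_{f\ni i,\,f\ne e}\phi_{f\to i}(x)\Big]+\text{const},$$

normalized by $\psi(0)=0$. These formulas define convex functions on $\mathbb R$. On $[0,1]$, each $\psi$ belongs to the compact space of convex, nondecreasing, 1-Lipschitz functions vanishing at 0. The recursion acts continuously on laws on this space, so it has a fixed law by the Schauder–Tychonoff theorem. Kolmogorov extension gives messages directed toward the root, and the recursion gives the remaining messages.

The marked tree rooted at a vertex, after biasing by degree and choosing an incidence, consists of an independent vertex branch and edge branch. The same law arises by rooting at an edge and choosing an incidence. We can therefore move the root between vertices and edges.

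Define

$$x_i=\operatorname*{argmin}_{x\in[0,1]}\Big[C_ix+\sum_{e\ni i}\phi_{e\to i}(x)\Big],\qquad y_e=\operatorname*{argmax}_{y\in[0,1]}\Big[D_ey-\sum_{i\in e}\psi_{i\to e}(y)\Big].\tag{6}$$

These are almost surely unique, because a convex function has countably many affine pieces and each atomless weight is independent of its incoming messages. They are less than 1, because $\phi_{e\to i}=0$ beyond $D_e$ and $\psi_{i\to e}'=1$ beyond $C_i$.

Optimality of $x_i$ gives $y'_e\in-\partial\phi_{e\to i}(x_i)$ with $\sum_{e\ni i}y'_e\le C_i$, and with equality if $x_i>0$. It follows that $x_i\in\partial\psi_{i\to e}(y'_e)$. Thus $y'_e$ maximizes both $(D_e-x_i)y-\sum_{l\ne i}\psi_{l\to e}(y)$ and $x_iy-\psi_{i\to e}(y)$. By uniqueness, $y'_e=y_e$. The same argument at an edge gives $\sum_{i\in e}x_i\ge D_e$, with equality if $y_e>0$. Hence $x$ and $y$ are primal and dual feasible, and

$$L:=\mathbb E\,C_ix_i=\frac c\alpha\mathbb E\,D_ey_e=c\,\mathbb E\,x_iy_e,$$

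where the last expectation is at an incidence.

Conditional expectation given the weighted tree preserves feasibility and both objective values. By martingale convergence, the conditional expectations are $L^1$ limits of functions of finite neighborhoods. Apply these local functions to the finite hypergraph. The expected total violation of the constraints, divided by $N$, can be made arbitrarily small. Raising primal variables and lowering dual variables repairs it at no greater cost. Weak duality shows that the normalized optimum converges to $L$.

Put $X(t)=\psi'(t)$ and $Y(s)=-\phi'(s)$, and define

$$a(s,t)=\mathbb P(X(t)<s),\qquad b(s,t)=\mathbb P(Y(s)>t).$$

Almost everywhere, the recursion says that $X(t)<s$ exactly when $t+\sum_fY_f(s)<C$, and that $Y(s)>t$ exactly when $s+\sum_lX_l(t)<D$. This is (4).

The expected minimum and maximum in (6) are respectively

$$\mathcal V=\mathbb E\int_0^1\min\Big(C,\sum_eY_e(s)\Big)ds=\mathbb EC-\langle a\rangle,\qquad \mathcal E=\mathbb E\int_0^1\Big(D-\sum_iX_i(t)\Big)^+dt=\langle ab\rangle.$$

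Evaluation at the optimizers gives

$$\mathcal V=L+c\,\mathbb E\phi(x_i),\qquad \mathcal E=\frac\alpha cL-\alpha\,\mathbb E\psi(y_e),\qquad \mathbb E\phi(x_i)=\mathcal E-\frac Lc+\mathbb E\psi(y_e).$$

Eliminating the message terms yields (5).

For general $C,D$, approximate them uniformly by atomless variables. The optimum is 1-Lipschitz in each weight. Bounded coordinatewise monotone functions form a compact set in $L^1$, and (2) lets us pass to a subsequential limit in (4) and (5). ∎

### C. A lower bound for the IP

The following is the interpolation bound of Franz–Leone and Panchenko–Talagrand [15], specialized to our problem. We will apply it to non-integer fields, as studied for satisfiability by Monasson and Zecchina [16].

**Lemma 3.** *Let $Y_1,Y_2,\ldots\in[0,1]$ be independent, with $\mathbb P(Y_l>t)=b(t)$. Then*

$$x^{\rm IP}_\alpha(c)\ge\mathbb E\min\Big(1,\sum_{l=1}^{{\rm Po}(c)}Y_l\Big)-\frac{ck}\alpha\int_0^1b^{\alpha/k}\,dt.\tag{7}$$

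*Proof.* Let $h\in[0,1]$ have tail $b^{1/k}$. Put $\xi=1-\mathrm e^{-\beta h}$, $\gamma=1-\mathrm e^{-\beta}$, and $\sigma_i=1-x_i$. Define $Z_\theta$ by summing, over $x\in\{0,1\}^N$, the product of:

- the weight $\exp(-\beta\sum_ix_i)$;
- ${\rm Po}(\theta cN/\alpha)$ factors $1-\gamma\sigma_{i_1}\cdots\sigma_{i_\alpha}$;
- ${\rm Po}((1-\theta)cN)$ factors $1-\gamma\xi_1\cdots\xi_k\sigma_i$.

All indices and copies of $\xi$ are independent. Let $Q_n=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^n$ for $n$ independent Gibbs samples, and let $m_n=\mathbb E\xi^n$. Expanding logarithms and applying Young's inequality gives

$$\frac1N\frac d{d\theta}\mathbb E\log Z_\theta=c\sum_{n\ge1}\frac{\gamma^n}n\mathbb E\Big[Q_nm_n^k-\frac{Q_n^\alpha}\alpha\Big]\le-\frac{ck}\alpha\mathbb E\log(1-\gamma\xi_1\cdots\xi_\alpha).$$

The partition function $Z_0$ factorizes over vertices, and $\log Z_1\ge-\beta\tau$. Integrate in $\theta$, divide by $\beta$, and let $\beta\to\infty$. Since $\min(h_1,\ldots,h_k)$ has tail $b$, we obtain (7). ∎

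## IV. Transitions of the LP relaxation

### A. Case 1: just above $c^*$

We prove Theorem 1(b). Constants in this subsection may depend on $\alpha$.

Put $\delta=\varepsilon^4$. Let each of $C,D$ equal 1 with probability $1-\delta$, and be uniform on $[0,1]$ otherwise. This changes the LP value by $O(\delta)$. Equations (4) become

$$R_sb=(1-\delta)a^{\star k}+\delta\int_0^sa^{\star k},\qquad R_ta=(1-\delta)\exp_\star(-cb)+\delta\int_0^t\exp_\star(-cb).\tag{8}$$

We show that this small perturbation forces all monotone solutions to have the same leading profile. Write

$$a=F(1+u),\qquad b=F^k+v/c,\qquad \eta=\varepsilon+\|u\|_\infty.$$

**Step 1: $\eta=O(\varepsilon)$.** Let $a_-=\inf a$ and $a_+=\sup a$. Equations (8) imply

$$(1-\delta)a_-^k\le b\le a_+^k,\qquad (1-\delta)\mathrm e^{-c\sup b}\le a\le \mathrm e^{-c\inf b}.$$

Taking limit points as $\varepsilon\downarrow0$ and iterating these inequalities, (K) gives $\eta\to0$.

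Expansion of (8), using (2), gives $R_sv=wu+\frac\kappa2u\star u+O(\eta^3)$ and

$$u+Ru=-\varepsilon u-\frac\kappa2u\star_su+\frac12u\star_tu+O(\eta^3).\tag{9}$$

In particular,

$$u+Ru=O(\eta^2),\qquad v=R_su+O(\eta^2),\qquad \langle u\rangle,\langle v\rangle=O(\eta^2).\tag{10}$$

Let $\nu_t$ be the measure $du(\cdot,t)$ on $(0,1)$, with mass $m(t)$. Let $m'(s)=u(s,0+)-u(s,1-)$, and denote the averages of $m,m'$ by $\bar m,\bar m'$. We have $u\star_su=u^2-\chi$, where

$$\chi(s,t)=\nu_t^{\otimes2}\{(x,y):x,y\le s<x+y\}\ge0.$$

Similarly, $u\star_tu=u^2-\chi'$ with $\chi'\ge0$. Subtracting from (9) its image under $R$ gives

$$4\varepsilon u=\kappa(\chi-R\chi)-(\chi'-R\chi')+O(\eta^3).\tag{11}$$

Integrate in $t$. By (2) and (10), the terms in $\chi'$ cancel up to $O(\eta^3)$. Letting $s\uparrow1$ yields

$$2\varepsilon\bar m=\kappa\int_0^1\nu_t^{\otimes2}\{x+y\ge1\}\,dt+O(\eta^3).$$

By (10), $\nu_{1-t}$ and the reflection of $\nu_t$ agree on intervals up to $O(\eta^2)$. The integrands at $t$ and $1-t$ therefore sum to at least $m(t)^2-O(\eta^3)$. Together with the same argument in the other coordinate, this proves

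$$\kappa\int m^2\le4\varepsilon\bar m+O(\eta^3),\qquad \int m'^2\le4\varepsilon\bar m'+O(\eta^3).\tag{12}$$

Thus $\bar m,\bar m'=O(\varepsilon+\eta^{3/2})$.

For $s>\frac12$ and arbitrary $s',t,t'$, monotonicity gives $u(\frac12+,t)\le u(s',t')+m(t')+m'(s)$. Averaging over $s,s',t'$ shows that $\sup_tu(\frac12+,t)\le O(\varepsilon+\eta^{3/2})$.

Now let $(s,t)\to(1,0)$ in (11). Then $u\to\sup u$, while $R\chi$ and $\chi'$ tend to zero by monotonicity. Since $\chi\ge(u(s,t)-u(\frac12+,t))^2$,

$$\kappa\Big[\big(\sup u-O(\varepsilon+\eta^{3/2})\big)^+\Big]^2\le4\varepsilon\eta+O(\eta^3).$$

By (10), $\sup u=\|u\|_\infty+O(\eta^2)$. Hence $\eta=O(\varepsilon+\sqrt{\varepsilon\eta}+\eta^{3/2})$, which implies $\eta=O(\varepsilon)$.

**Step 2: a reverse inequality.** Let $p=\partial_su$ and $q=-\partial_sv$ be the almost-everywhere derivatives. Write $\nu_t=p\,ds+\sigma_t$ with $\sigma_t$ singular. Let $\mu_s=-dv(s,\cdot)$ on $(0,1)$, and put $u_0=u(0+,t)$ and $v_0=v(s,0+)$.

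Expanded around the atoms at zero, the convolution series in (8) have only nonnegative terms. Keeping the first two terms of each derivative gives

$$\begin{aligned}R_sq&\ge(1-\delta)\,w(1+u_0)^\kappa\,p\Big[1+\frac{\kappa J}{2(1+u_0)}\Big],& J&=\frac{(\nu_t+\sigma_t)*p}{p},\\ R_tp&\ge(1-\delta)\,\mathrm e^{-v_0}\,q\,[1+J'],& J'&=\frac{\mu_s*q}{q}.\end{aligned}\tag{13}$$

Here $*$ is ordinary convolution, in $s$ on the first line and in $t$ on the second. The first line uses the fact that the density of $\nu_t*\nu_t$ is at least $p*p+2\sigma_t*p$.

The second line requires no smoothness. Put $B=1-b$. For $s<s'$,

$$B(s')^{\star n}-B(s)^{\star n}=(B(s')-B(s))\star\sum_{l=0}^{n-1}B(s')^{\star l}\star B(s)^{\star(n-1-l)}.$$

The first factor is at least the integral of the almost-everywhere derivative $\partial_sB$, and the second defines a positive measure. Sum over a partition and let its mesh tend to zero. The measures $dB(s,\cdot)$ are weakly continuous at all but countably many $s$. We obtain $\partial_sB^{\star n}\ge n(\partial_sB)\star B^{\star(n-1)}$, first as measures and then for their densities.

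The integral term in (8) gives $q\ge\mathrm{const}\cdot\delta$, and (13) gives the same bound for $p$. Hence $\log p$ and $\log q$ have $L^1$ norm $O(\log(1/\varepsilon))$. Composing the two inequalities in (13) gives $Rp\ge(1-O(\varepsilon))p$. Since $R$ is an involution, it follows that

$$Rp/p=1+O(\varepsilon),\qquad Rq/q=1+O(\varepsilon),\qquad J,J'=O(\varepsilon),\tag{14}$$

uniformly almost everywhere.

Take logarithms in (13), integrate, and add. The logarithms of $p$ and $q$ cancel. By (10), $\langle u_0\rangle=-\bar m/2+O(\varepsilon^2)$ and $\langle v_0\rangle=\bar m'/2+O(\varepsilon^2)$. Thus

$$\frac{\kappa\bar m}2+\frac{\bar m'}2\ge\varepsilon+\frac\kappa2\langle J\rangle+\langle J'\rangle-O(\varepsilon^2).\tag{15}$$

With $r=p(y,t)/p(x+y,t)$, we have

$$\langle J\rangle=\int dt\int(\nu_t+\sigma_t)(dx)\int_0^{1-x}r\,dy.$$

Apply $r\ge1+\log r+(\sqrt r-1)^2$ to the $\nu_t$ part. The first two terms contribute

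$$\langle u-u_0\rangle+\langle g\log p\rangle,\qquad g=R_su-u.$$

Here $\langle u-u_0\rangle=\bar m/2+O(\varepsilon^2)$. By (10) and (14),

$$2\langle g\log p\rangle=\langle(g+Rg)\log p\rangle+\langle Rg\,\log(Rp/p)\rangle=O(\varepsilon^2\log(1/\varepsilon)).$$

For the remaining singular terms, use $(\sqrt r-1)^2+r\ge\frac12$. For the absolutely continuous term, note that $p(x)(\sqrt r-1)^2=(z-\sqrt{p(x)})^2$, where $z^2=p(x)p(y)/p(x+y)$ is symmetric in $x,y$. Symmetrizing gives

$$\langle J\rangle\ge\frac{\bar m}2+\mathcal D-o(\varepsilon),$$

where

$$\mathcal D=\frac12\int dt\int(1-x)\,\sigma_t(dx)+\frac14\int dt\iint_{x+y<1}\Big(\sqrt{p(x,t)}-\sqrt{p(y,t)}\Big)^2dx\,dy.$$

The same calculation, using only $r\ge1+\log r$, gives $\langle J'\rangle\ge\bar m'/2-o(\varepsilon)$. Substitution in (15) yields

$$\frac{\kappa\bar m}4\ge\varepsilon+\frac\kappa2\mathcal D-o(\varepsilon).\tag{16}$$

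**Step 3: the profile.** Inequalities (12) and (16) force

$$\int(m-4\varepsilon/\kappa)^2\,dt=o(\varepsilon^2),\qquad \mathcal D=o(\varepsilon).$$

By (14), the bound on the triangle in $\mathcal D$ extends to the whole square. Cauchy–Schwarz then gives $\langle|p-\int p\,ds|\rangle=o(\varepsilon)$. Moreover,

$$\frac{\bar m}2+O(\varepsilon^2)=\int dt\int(1-x)\,\nu_t(dx)=\langle(1-s)p\rangle+o(\varepsilon)=\frac{\langle p\rangle}2+o(\varepsilon).$$

The total singular mass is therefore $o(\varepsilon)$, and

$$\int\big\|\nu_t-(4\varepsilon/\kappa)\,ds\big\|_{\rm TV}\,dt=o(\varepsilon).$$

Repeat Step 2 with $p=-\partial_tu$ and $q=-\partial_tv$. The brackets in (13) become

$$1+\frac{\kappa\,\nu_t*p}{(1+u_0)p}\qquad\text{and}\qquad 1+\frac{(\mu_s+\sigma'_s)*q}{2q},$$

where $\sigma_s'$ is the singular part of $\mu_s$. Positivity now comes from the second equation of (8). In place of (16) we get $\bar m'/4\ge\varepsilon+\mathcal D'/2-o(\varepsilon)$, where $\mathcal D'$ is formed from $q$ and $\sigma_s'$. The preceding argument gives $\int\|\mu_s-4\varepsilon\,dt\|_{\rm TV}\,ds=o(\varepsilon)$. With (10), we conclude that

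$$u=\frac{4\varepsilon}\kappa\Big(s-\frac12\Big)-4\varepsilon\Big(t-\frac12\Big)+o(\varepsilon)\quad\text{in }L^1.\tag{17}$$

**Step 4: the two values.** Consider

$$\mathcal F(a,b)=1-\langle\exp_\star(-cb)\rangle+\frac c\alpha\langle a^{\star\alpha}\rangle-c\langle ab\rangle,\qquad P(\theta)=\mathcal F\big(F(1+\theta u),F^k+\theta v/c\big).$$

Equations (2), (5), and (8) give

$$P(0)=x^{\rm RS}_\alpha,\quad P'(0)=0,\quad P(1)=x^{\rm LP}_\alpha+O(\delta),\quad P'(1)=O(\delta).$$

The quadratic and cubic Taylor coefficients therefore satisfy $2P_2+3P_3=O(\varepsilon^4)$. Hence $x^{\rm LP}_\alpha=x^{\rm RS}_\alpha-P_3/2+O(\varepsilon^4)$. By (2), (3), and (17),

$$P_3=\frac F6\big(\langle v^{\star3}\rangle+w\kappa\langle u^{\star3}\rangle\big)=-\frac49F(1-\kappa^{-2})\varepsilon^3+o(\varepsilon^3).$$

This proves the LP expansion.

For the IP, apply (7) with $b=F^k+v/c$ and $v=-4\varepsilon(t-\frac12)$. The first term in (7) equals $1-F\int\exp_\star(-v)$. Expansion gives

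$$x^{\rm IP}_\alpha\ge x^{\rm RS}_\alpha+F\Big[\frac\varepsilon2\int v^2+\frac16\int v^{\star3}\Big]-O(\varepsilon^4).$$

The bracket equals $(\frac23-\frac49)\varepsilon^3=\frac29\varepsilon^3$. ∎

### B. Case 2: just above $c_j$

We prove Theorem 2(b). Let $c=\lambda c_j$, $r=j+1$, and $d=\alpha c^j/j!=\lambda^j\mathrm e/j$. In this subsection, $w,\varepsilon,F,\kappa$ refer to uniformity $r$ and degree $d$. In particular, $\varepsilon\downarrow0$ as $\lambda\downarrow1$. We use the set cover language, with $n=\lfloor cN/\alpha\rfloor$ elements.

We first show that

$$\limsup_{\alpha\to\infty}\frac\alpha c\,x^{\rm LP}_\alpha(c)\le\frac{1-x^{\rm LP}_r(d)}j.\tag{18}$$

Keep only the first ${\rm Po}(\alpha-\alpha^{2/3})$ slots of each element, adding slots if this number exceeds $\alpha$. Elements with added slots form a vanishing fraction and can be covered separately. The sets are now independent. The $r$-sets form a random $r$-uniform hypergraph on the elements, with average degree tending to $d$. The $j$-sets have average degree $\Lambda\to\infty$.

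Take a maximum fractional matching of the $r$-sets. Let $\rho_e\in[0,1]$ be the remaining demand at $e$. Its average $\bar\rho$ tends to $1-r\,x^{\rm LP}_r(d)\ge\mathrm e^{-d}$. Give each $j$-set $S$ the weight

$$\frac{\prod_{e\in S}\rho_e}{\Lambda\bar\rho^{\,j-1}}.$$

Conditionally on the $r$-sets, the expected total weight is asymptotically $n\bar\rho/j$. The weight received by $e$ has asymptotic mean $\rho_e$ and variance $O(1/\Lambda)$. Repairing deficits thus costs $O(n/\sqrt\Lambda)$. Adding the two total weights proves (18).

For the IP, let $G$ be the distribution function of a variable $X\in[0,1]$. Use $Y=(1-X)/j$ in (7), and write $\min(1,y)=y-(y-1)^+$. A sum of at most $j$ copies of $Y$ never exceeds 1. After multiplication by $\alpha/c$, sums of at least $j+2$ copies contribute $O(\alpha c^{j+1})\to0$. Also, $\alpha b-(\alpha-1)b^{\alpha/(\alpha-1)}\to b-b\log b$. Therefore

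$$\liminf_{\alpha\to\infty}\frac\alpha c\,x^{\rm IP}_\alpha(c)\ge\frac1j\Big[\int_0^1(G-G\log G)-\frac dr\int_0^1G^{\star r}\Big].$$

On $[0,1)$, choose $G=F(1+u)$ with $u=(4\varepsilon/\kappa)(s-\frac12)$. The bracket equals

$$1-x^{\rm RS}_r(d)+F\Big[\frac\varepsilon2\int u^2-\frac\kappa6\int u^{\star3}\Big]+O(\varepsilon^4)=1-x^{\rm RS}_r(d)+\frac{2F\varepsilon^3}{9\kappa^2}+O(\varepsilon^4).$$

Since $r\ge3$, Theorem 1(b) applies to the right side of (18). Subtraction gives

$$\liminf_{\alpha\to\infty}\frac\alpha c\big(x^{\rm IP}_\alpha(c)-x^{\rm LP}_\alpha(c)\big)\ge\frac{2F}{9j}\varepsilon^3-o(\varepsilon^3).$$

This is positive for $\lambda>1$ sufficiently close to 1. ∎

### C. Case 3: the exact windows

We prove Theorem 2(a). Here $o(1)$ refers to $\alpha\to\infty$, uniformly in the window, whereas $o(n)$ refers to $n\to\infty$ at fixed $\alpha$ and $c$.

In the local limit, each slot independently leads to an $m$-set with probability $p_m=\mathrm e^{-c}c^{m-1}/(m-1)!$. Call a set *large* if its size exceeds $j$, and *small* otherwise. The hypotheses give

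$$\Lambda:=\alpha p_j\ge\frac{\log^2\alpha}{2(j-1)!},\qquad \alpha p_{j+1}\le\frac{\lambda^j\mathrm e}j,\qquad \alpha\sum_{m\ge j+2}mp_m=o(1).$$

**Step 1: a reduced instance.** Start with $P_0=\emptyset$. An element is *$i$-clean* if every set containing it is small and disjoint from $P_i$. Let $P_{i+1}$ consist of the elements with fewer than $5^{-j}\Lambda$ slots in $j$-sets whose other members are all $i$-clean. The sequence $P_i$ increases.

Fix $T$. Call the elements of $P_T$ *poor*, and put $Z=P_{T+1}\setminus P_T$. The successive differences are disjoint and locally defined, so

$$\lim_{T\to\infty}\lim_{n\to\infty}\mathbb E|Z|/n=0.\tag{19}$$

A set is *active* if it is large or contains a poor element. The reduced instance keeps only the active sets. It gives penalty 1 to poor elements and $1/j$ to all other elements. Replacing each inactive set by the penalties of its members does not increase the cost. Hence

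$${\rm LP}_{\rm red}\le\tau^*.\tag{20}$$

**Step 2: poor elements form finite clusters.** A *cluster* is a component of elements connected by small active sets. An element is *plain* if it is not poor and lies in no small active set.

On a rooted branch of the limit tree, take the largest solution of the following two rules.

- An element is *strong* if it has at least $5^{-j}\Lambda$ child $j$-sets whose children are all safe.
- An element is *safe* if it is strong, has no large child set, and has only strong grandchildren.

By induction on $i$, no strong element belongs to $P_i$, whatever lies outside the branch.

An element with at least $\alpha-2$ child slots fails to be strong with probability at most $\alpha^{-10}$. To see this, iterate the rules starting from all elements strong. If the bound holds at one iteration, an element is safe with probability at least

$$\mathrm e^{-\mathrm e/2}-o(1)-(1+\alpha j)\alpha^{-10}\ge\tfrac15.$$

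The number of suitable child sets is then binomial with mean at least $4\cdot5^{-j}\Lambda$. Chernoff's inequality bounds the next failure probability by $\exp(-5^{-j}\Lambda)\le\alpha^{-10}$.

On a path of $\ell$ small active sets, each set has a member that is not strong in its branch off the path. These events are independent for alternate sets. The expected number of such paths from an element, summed over $\ell\ge1$, is therefore at most

$$\sum_{\ell\ge1}(\alpha j)^\ell(j\alpha^{-10})^{\lceil\ell/2\rceil}=O(\alpha^{-8}).$$

Thus clusters are almost surely finite. For an element $e$ below a large set, uniformly in $T$,

$$\mathbb E\big[\,|\text{cluster of }e|\,;\ e\text{ is not plain}\,\big]=O(\alpha^{-8}).\tag{21}$$

**Step 3: the reduced instance has no gap.** Without the large sets, all but $o(n)$ elements lie in tree components, so the LP and IP optima differ by $o(n)$. Insert the large sets at independent uniform times in $[0,1]$, keeping the penalties and active sets defined above. Fix a time $\theta$, and put $d=\theta\alpha p_{j+1}$.

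Consider an element below a large set. Its *inputs* are the children of the inserted large sets below its cluster. Their branches are independent copies of the original branch. Indeed, the construction of $P_T$ uses only the small sets and the information of which elements belong to a large set.

Define three properties recursively, with none holding at stage 0. A large set is *harmless* at a stage if it has size $j+1$, all its children are plain, and some child is low. At the next stage, an element is:

- *low* if it has a child $(j+1)$-set whose children are all high;
- *high* if it is plain and all its inserted large child sets are harmless;
- *settled* if it is low, or all its inputs are settled, or it is plain and each inserted large child set is harmless or has only settled children.

These properties persist at later stages. By (1), a low element has $Y_e=0$ and a high element has $Y_e=1/j$. For a settled element, $Y_e$ is independent of sufficiently distant boundary values.

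Let $\xi_i,\zeta_i,\pi_i$ be the probabilities of being high, not low, and not settled at stage $i$. Uniformly in $i$,

$$\xi_{i+1}=\mathrm e^{-d\zeta_i^j}+o(1),\qquad \zeta_{i+1}=\mathrm e^{-d\xi_i^j}+o(1).$$

By (21), the probability of being both non-plain and unsettled at stage $i+1$ is $o(1)\pi_i$.

A plain unsettled element has a child set that is not harmless and has an unsettled child. In addition, none of its other slots makes it low. Sets of size at least $j+2$, and sets with a non-plain child, contribute $o(1)\pi_{i-1}$ to this probability. In the remaining case, none of the $j-1$ siblings of the unsettled child is low. Hence, for $i\ge1$,

$$\pi_{i+1}\le\big(jd\,\zeta_i^{j-1}\mathrm e^{-d\xi_i^j}+o(1)\big)\pi_{i-1}.\tag{22}$$

By (K) and Dini's theorem, the iterates of $x\mapsto\mathrm e^{-dx^j}$ converge to its fixed point $F_d$ uniformly for $0\le d\le\lambda^j\mathrm e/j$. At the fixed point, the coefficient in (22) is

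$$jdF_d^j=W(jd)\le W(\lambda^j\mathrm e)<1.$$

Choose a large stage first, and then take $\alpha$ large. Since $\xi_i$ increases and $\zeta_i$ decreases, the coefficient stays bounded below 1 thereafter. Thus $\pi_i\to0$. The required size of $\alpha$ does not depend on $T$ or $\theta$.

By local convergence and Lemma 1, all but $o(n)$ insertions have equal LP and IP increments. An increment is bounded by the size of the inserted set, and these sizes are uniformly integrable. Therefore

$$\mathbb E({\rm IP}_{\rm red}-{\rm LP}_{\rm red})=o(n).\tag{23}$$

Choose an integer optimum of the reduced instance by a fixed rule. Let $U$ be its uncovered non-poor elements, and let $\mathcal H$ be the family of original $j$-sets inside $U$. All $T$-clean elements lie in $U$. Hence each element of $U\setminus Z$ has degree at least $5^{-j}\Lambda$ in $\mathcal H$. It remains to realize the penalty $|U|/j$ by a nearly perfect matching of $\mathcal H$.

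**Step 4: a fractional matching with small weights.** The use of expansion and duality here follows Devlin and Kahn [17]. Put $K=4\mathrm e^{3j}$ and $\gamma=5^{-j}/(10j^2)$. Choose $\rho=\rho(j)>0$ small. For large $\alpha$, the following hold with high probability.

**(E1)** Every family of at least $\rho n$ elements contains at least $Kn$ $j$-sets.

**(E2)** For every family $A$ of at most $5j\rho n$ elements, at most $\gamma\Lambda|A|$ $j$-sets have two or more slots in $A$.

To verify these, condition on which slots belong to $j$-sets. These slots are partitioned uniformly into $j$-tuples. With high probability, there are $\Lambda n+o(n)$ of them, and fewer than $\rho n/2$ elements have less than $\Lambda/2$. Elements with more than $2\Lambda$ have at most $\alpha^{-4}n$ in total.

A family in (E1) has at least $\rho\Lambda n/4$ such slots, so it contains $\Omega(\Lambda n)$ sets in expectation. Azuma's inequality bounds its failure probability by $\exp(-\Omega(\Lambda n))$. This permits a union bound over $2^n$ families.

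For (E2), let $|A|=h$, and let $L$ count its slots in $j$-sets. We have $L\le3\Lambda h$ if $h>\alpha^{-4}n$, and $L\le\alpha h$ otherwise. In both cases, $L^2\le9\Lambda^2h^2\sqrt{n/h}$. With $\ell=\lceil\gamma\Lambda h\rceil$, the failure probability is at most

$$\binom L\ell\Big(\frac{2jL}{\Lambda n}\Big)^\ell\le\Big(\frac{18\mathrm ej}\gamma\sqrt{h/n}\Big)^\ell\le(h/n)^{\gamma\Lambda h/4}.$$

Multiplying by $\binom nh$ and summing over $h\ge1$ proves (E2).

We claim that $\mathcal H$ then has a fractional matching with

$$0\le x_S\le\mathrm e^{-3j},\qquad j\sum_Sx_S\ge|U|-|Z|.\tag{24}$$

Write $z(S)=\sum_{e\in S}z_e$. By duality, the least possible value of $|U|-j\sum_Sx_S$ is

$$\max_{z\le1}\Big[\sum_{e\in U}z_e-\mathrm e^{-3j}\sum_{S\in\mathcal H}z(S)^+\Big].$$

Replacing $z_e$ by $\min(z_e,0)$ on $Z$ lowers the bracket by at most $|Z|$. It suffices to show that the bracket is then nonpositive. We may assume $\sum_ez_e>0$.

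For $t>0$, put $A_t=\{z>t\}$ and $B_t=\{z<-t/(2j)\}$. Call $t$ good if $|B_t|\le4j|A_t|$. Since $\int|B_t|\,dt\le2j\sum_ez_e^+$,

$$\int_{\rm good}|A_t|\,dt\ge\frac12\sum_ez_e^+.$$

For good $t$, at least $K|A_t|$ sets of $\mathcal H$ have $z(S)>t/2$. If $|A_t|\ge\rho n$, this follows from (E1). Otherwise, apply (E2) to $A_t\cup B_t$. At least $5^{-j}\Lambda|A_t|/2\ge K|A_t|$ sets then have one member in $A_t$ and none in $B_t$. Integrating gives $\sum_Sz(S)^+\ge(K/4)\sum_ez_e^+$, which proves (24).

**Step 5: rounding.** We first make the fractional matching local; this is a known feature of packing LPs [18]. For $\beta>0$, put $\ell_e=\sum_{S\ni e}x_S$, and maximize

$$j\sum_Sx_S-\beta^{-1}\sum_e\big((\ell_e-1)^+\big)^2$$

over $[0,\mathrm e^{-3j}]^{\mathcal H}$. The degrees are at most $\alpha$, so the gradient has a Lipschitz constant independent of $n$. Projected gradient ascent from zero therefore reaches additive error $\beta n$ in a number of steps independent of $n$.

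Divide each resulting $x_S$ by $\max(1,\max_{e\in S}\ell_e)$. This lowers $j\sum_Sx_S$ by at most $j\sum_e(\ell_e-1)^+$. Since $jy\le y^2/\beta+j^2\beta/4$, we obtain a fractional matching with

$$j\sum_Sx_S\ge|U|-|Z|-j^2\beta n.\tag{25}$$

Each $x_S$ is a function of a bounded-depth unfolding of $\mathcal H$ at $S$.

We now use the colored configuration construction of Bordenave and Caputo [19]. Label each element by the indices $i\le T$ for which it is $i$-clean. Color each incidence of $\mathcal H$ by the two labeled trees unfolded from its endpoints, away from the incidence, to a fixed sufficiently large depth. There are boundedly many colors, and a color determines $x_S$.

Keep all incidences outside $\mathcal H$ fixed, and rewire those inside $\mathcal H$ arbitrarily within colors. By induction on the depth, this preserves all unfolded trees and hence all colors. By induction on $i$, it also preserves $P_i$ for $i\le T$: the rewired sets contain no poor element, and each slot sees the same labels as before. The reduced instance and $U$ are therefore unchanged.

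These rewirings partition the sample space into classes, and the wiring is uniform within each class. Lemma 4 in the Appendix gives, with high probability, a matching of $\mathcal H$ of size at least $\sum_Sx_S-o(n)$.

Add this matching to the reduced solution, and cover each remaining element separately. Equations (20), (23), and (25) give

$$\mathbb E(\tau-\tau^*)\le\mathbb E|Z|+j^2\beta n+o(n).$$

Let $n\to\infty$, then $\beta\to0$, and finally $T\to\infty$, keeping $\alpha$ fixed. Equation (19) completes the proof. ∎

## V. Summary and Discussion

For every $\alpha\ge3$, the LP relaxation of the random min-HS first fails at $c^*=\mathrm e/(\alpha-1)$. Equations (4) and (5) give a model of the relaxation that needs no half-integrality. Near $c^*$, the leading deviation (17) of the regularized solution is linear in both variables. To leading order, the fractional cavity values are therefore spread uniformly over the unit interval.

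For large $\alpha$, no single threshold separates success from failure. In particular, the leaf-removal threshold does not mark the end of LP exactness, even on Erdős–Rényi hypergraphs. For every fixed $j\ge2$ and large $\alpha$, an exact window extends to $(1+o(1))c_j$, where the relaxation fails again.

Several questions remain open. We have not located the points at which the gap closes, or found the smallest $\alpha$ for which it does. For $\alpha=3$, the case simulated in Ref. [1], the relaxation may well fail for every $c>c^*$. Our rounding argument proves that near-optimal integer solutions exist, but gives no efficient way to find them. Finally, the results concern optimal values and do not determine the replica structure of the Gibbs measure. If LP exactness and replica symmetry remain linked, replica symmetry should be re-entrant as well.

## Appendix: Rounding in a colored configuration model

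The second-moment method gives perfect matchings in random regular hypergraphs of large degree [20]. The version below uses an entropy criterion in the spirit of Backhausz, Bordenave, and Szegedy [21].

Consider at most $n$ elements, each with boundedly many slots, and a family of sets, each with $j$ ports. Slots and ports are colored from a fixed finite palette, with $n_\nu$ of each in color $\nu$. Join them by a uniform color-preserving bijection.

**Lemma 4.** *Assign a weight $x_\nu\in[0,\mathrm e^{-3j}]$ to each color. Suppose that the ports of each set $S$ have a common weight $x_S$, and that the slot weights at each element sum to at most 1. Then, with high probability, there is a matching of size at least $\sum_Sx_S-o(n)$. The errors are uniform over such colorings.*

*Proof.* Let $I(x,q)$ be the mutual information of two Bernoulli$(x)$ variables that both equal 1 with probability $q$. It is convex in $q$.

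Let $V,V'$ take values in $\{0,1,\ldots,m\}$, with $\mathbb P(V=h)=\mathbb P(V'=h)=x_h\le\mathrm e^{-3j}$ for $h\ge1$. Put $q_h=\mathbb P(V=V'=h)$. We first prove

$$I(V;V')\ge\Big(1-\frac1j\Big)\sum_{h\ge1}I(x_h,q_h).\tag{A1}$$

Let $f(y)=(1+y)\log(1+y)-y$. The ratio

$$\frac{f(y)}{y^2}=\int_0^1\frac{1-\theta}{1+\theta y}\,d\theta$$

is decreasing and at most 1 for $y\ge-1$. Mutual information is a sum of nonnegative terms $p\,f(p'/p-1)$, where $p'$ is a joint probability and $p$ is the corresponding product of marginals.

For $x>0$, put $\Delta=q-x^2$. Since $\Delta/x^2\le1/x$, the $(1,1)$ term of $I(x,q)$ satisfies

$$x^2f(\Delta/x^2)\ge\frac{\Delta^2}x\Big(\log\frac1x-1\Big)\ge(3j-1)\frac{\Delta^2}x.$$

The other three terms sum to at most

$$\frac{2\Delta^2}{x(1-x)}+\frac{\Delta^2}{(1-x)^2}\le\frac{3\Delta^2}x.$$

Thus the $(1,1)$ term is at least $(1-1/j)I(x,q)$. For $x=x_h$ and $q=q_h$, it is also the $(h,h)$ term of $I(V;V')$. This proves (A1).

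Group the elements and sets into types according to their lists of colors. A *selection* chooses some sets and at most one slot at each element, with the following prescribed counts. For each set type, and for each slot position of an element type, the count is within $O(1)$ of the weight times the size of the type. Each color has the same number $k_\nu$ of selected slots and ports.

Such counts exist. Round down on the element side, and round down by a larger constant on the set side, stopping at zero. Then lower the element counts by $O(1)$ to obtain equality in each color.

Let $\mathcal Z$ count the selections for which the wiring joins selected slots to selected ports. Each gives a matching of size $\sum_Sx_S-O(1)$. Every selection is counted with probability $\prod_\nu\binom{n_\nu}{k_\nu}^{-1}$.

Take two independent uniform selections. They can both be counted only if, in each color, their slot overlap and port overlap are equal. Write this overlap as $n_\nu q_\nu$. By Stirling's formula, the probability that both are counted, divided by the square of the single-selection probability, is

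$$\exp\Big(\sum_\nu n_\nu I(x_\nu,q_\nu)+o(n)\Big).\tag{A2}$$

On the other hand, a given joint empirical law of the two selections on every type has probability

$$\exp\Big(-\sum_tn_tI_t+o(n)\Big),\tag{A3}$$

where $n_t$ is the size of type $t$ and $I_t$ is its mutual information. Uniform continuity of entropy absorbs the $O(1)$ rounding errors.

By (A1), each slot receives at least a fraction $1-1/j$ of its Bernoulli mutual information from its element type. Each port receives a fraction $1/j$ from its set type. Convexity within each color gives

$$\sum_tn_tI_t\ge\sum_\nu n_\nu I(x_\nu,q_\nu)-o(n).$$

There are polynomially many empirical laws. Multiplying (A2) by (A3) and summing gives $\mathbb E\mathcal Z^2\le\mathrm e^{o(n)}(\mathbb E\mathcal Z)^2$. Hence $\mathbb P(\mathcal Z>0)\ge\mathrm e^{-o(n)}$.

A transposition in the wiring changes the maximum matching size by at most 2. By Azuma's inequality, a deviation of $\epsilon n$ from its mean has probability $\exp(-\Omega(\epsilon^2n))$. The mean is therefore at least $\sum_Sx_S-o(n)$, and the same inequality completes the proof. ∎
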